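\documentclass[12pt]{article}
\usepackage{fullpage,amsthm,amsmath,amsfonts,natbib,parskip,enumerate}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lemm}{Lemma}[section]
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calE}{\mathcal{E}}

\begin{document}

\title{Distribution-Free P-Values for High-Dimensional Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
P-values in a high-dimensional linear model can be obtained by splitting the sample repeatedly, screening the variables on one part and testing them on the other. \citet{mmb} proved that this controls the family-wise error rate (FWER) if screening retains the active variables. Their theorem requires Gaussian errors of equal variance. It also pays a Bonferroni factor, a logarithmic factor for aggregation, and half of the sample. We show that the screening property gives FWER control without normality, for every design and every screening method. The errors may be i.i.d.\ from any distribution, or independent and symmetric with arbitrary scales. No moments are needed, and the error bound is non-asymptotic. Each split compares the variables with the largest of their mirror images and casts a vote. The two correction factors are replaced by a single factor of two, which cannot be lowered. Both parts of a split can contribute to the test, and on Gaussian designs the method attains the optimal detection threshold in a range where every rule that merges the adjusted single-split p-values has no signal to work with.
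\end{abstract}

\section{Introduction}

Sample splitting turns any variable screening algorithm into a test. \citet{wr} reduce the number of variables on one part of the data and apply least squares to another. \citet{mmb} repeat this for many splits and aggregate the p-values through their quantiles. Their main result, Theorem~3.2, gives asymptotic control of the FWER, provided that the screened set contains all active variables with probability tending to one. Nothing further is asked of the design. Much is asked of the errors, since the argument uses the far tail of the $t$-distribution.

Later work has relaxed different parts of this result. The aggregation step was sharpened by \citet{ddr}, \citet{vww} and \citet{gwr}, whose rules take valid single-split p-values as input. \citet{gs} calibrate an aggregated statistic by subsampling, assuming i.i.d.\ observations and the existence of a limit law. Multicarving \citep{srb} reuses the screening data, but relies on a Gaussian model and a tractable selection event. The mirror statistics of \citet{dai} and \citet{du} use symmetry in place of normality. They give asymptotic control of the false discovery rate (FDR) when the null statistics are weakly dependent. The debiased Lasso \citep{zz,vdg} avoids screening, and its bootstrap version allows non-Gaussian errors \citep{dbz}. Its guarantees are asymptotic and involve conditions on moments, design and sparsity.

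Finite-sample tests under exchangeable errors are known for a coefficient in a prespecified model \citep{lb,guan,www}. In general they are informative only with fewer than half as many variables as observations. They could be used within each split, but this would restrict the screened set to a quarter of the sample size. Both correction factors would remain, and so would the loss of the screening data.

We obtain FWER control under the screening property by a different route, in which no single split yields a p-value. A split of the data is identified with a reflection of the errors which fixes one part and negates the other. If these reflections form a group, noise variables can rarely stand out in most of the splits, however the screening is done. To our knowledge, this gives the first finite-sample FWER bound after arbitrary screening that holds for all i.i.d.\ errors and all designs and accommodates screened sets of up to half the sample size.

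Several ingredients are known. Groups of subsamples under symmetric errors go back to \citet{hartigan}; see \citet{kh} for recent work on subgroups in invariance tests. Comparison with a resampled maximum is the idea of \citet{wy}. Our scores are close to those of \citet{dai}, which are in turn related to knockoffs \citep{bc}. The counting argument is the tournament inequality of \citet{landau}, used for the jackknife+ by \citet{bcrt} and for regression tests by \citet{guan}. The new step is that two error vectors in the same orbit share a split on which they lead to the \emph{same screened set} and to opposite estimates for \emph{all} noise variables at once.

Section~\ref{sec:method} describes the method, and Section~\ref{sec:error} states the error bounds. Power is examined in Section~\ref{sec:power}, and some variations follow in Section~\ref{sec:ext}. All proofs are collected in the appendix.

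\section{Sample Splitting and Symmetries of the Errors}\label{sec:method}

Let
\[ Y=X\beta+\eps \]
with a fixed $n\times p$ design $X$, where $p$ may far exceed $n$. Write $S=\{j:\beta_j\neq0\}$ for the active variables and $N=S^c$ for the noise variables. We seek p-values $P_j$ for the hypotheses $\beta_j=0$ such that $\Prob[\min_{j\in N}P_j\le\alpha]$ is at most $\alpha$.

\subsection{FWER control with Quantile Aggregation}

For each of $B$ splits into equal halves, \citet{mmb} compute a screened set $\tilde S^{(b)}$ on the first half and least squares p-values $\tilde P_j^{(b)}$ on the second. They set
\begin{equation}\label{eq:adj}
P_j^{(b)}=\min\{1,|\tilde S^{(b)}|\tilde P_j^{(b)}\},
\end{equation}
with $P_j^{(b)}=1$ for $j\notin\tilde S^{(b)}$, and report
\begin{equation}\label{eq:mmb}
\min\Big\{1,\;(1-\log\gamma_{\min})\inf_{\gamma\in(\gamma_{\min},1)}\frac{q_\gamma(P_j^{(1)},\ldots,P_j^{(B)})}{\gamma}\Big\}.
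\end{equation}
Here $q_\gamma$ is the empirical quantile, and $\gamma_{\min}=0.05$ by default. Their theorem assumes i.i.d.\ Gaussian errors, $\Prob[S\subseteq\tilde S]\to1$ and $|\tilde S|<n/2$.

Normality cannot simply be deleted from that theorem. Take a one-way layout with groups of about $\log^2 n$ observations, $\beta=0$, no screening, and $t_5$-distributed errors. The largest error has order $n^{1/5}$. Whenever it falls into the second half, the $t$-statistic of its group has order $n^{1/5}/\log n$. About half of the values (\ref{eq:adj}) for this noise variable then tend to zero, and (\ref{eq:mmb}) selects it.

\subsection{Splits as Reflections}\label{sec:splits}

Let $\G=\{0,1\}^m$ with addition modulo two, and let $B=2^m-1$. A \emph{split family} consists of orthogonal $n\times n$ matrices $g_b$, $b\in\G$, such that
\[ g_ag_b=g_{a+b}\qquad\text{for all }a,b\in\G. \]
Thus $g_0=I$ and $g_b^2=I$. For $b\ne0$, the space $\R^n$ is the orthogonal sum of the eigenspaces of $g_b$ for $+1$ and $-1$. In fixed orthonormal bases of these spaces, the model becomes
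\[ Y_{in}=X_{in}\beta+\eps_{in},\qquad Y_{out}=X_{out}\beta+\eps_{out}. \]
This is split number $b$. Replacing $\eps$ by $g_b\eps$ leaves $\eps_{in}$ as it is and changes the sign of $\eps_{out}$.

We need $g_b\eps$ to have the same distribution as $\eps$. Three families are of interest.

\begin{enumerate}[(a)]
\item \emph{Half-samples, for symmetric errors.} Give observation $i$ a label $c_i\in\G$, and let $g_b$ be diagonal with entries $(-1)^{b\cdot c_i}$. If the labels are assigned at random in equal numbers, each split is a uniformly random division into halves. Invariance holds for independent errors that are symmetric about zero, with possibly different distributions. It also holds for independent clusters with centrally symmetric error vectors, if labels are constant on clusters.

\item \emph{Sums and differences, for exchangeable errors.} Arrange the observations in blocks of size $2^m$, each indexed by $\G$. Let $g_b$ exchange positions $c$ and $c+b$ in every block. Up to a factor $\sqrt2$, the first part consists of the $n/2$ sums of the paired observations and the second of their $n/2$ differences. Invariance holds for i.i.d.\ errors from any distribution.

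\item \emph{Half-samples, for exchangeable errors.} Pair the observations at random and label the pairs as in (a). Let $g_b$ exchange the members of each pair whose label $c$ has $b\cdot c$ odd. The first part now contains an ordinary random half-sample, on which screening can be run. The second part has dimension $n/4$.
\end{enumerate}

Observations left over for reasons of divisibility are fixed by every $g_b$ and always belong to the first part. In (b) and (c) the two parts are in general dependent. This will do no harm.

\subsection{FWER control with the Voting Method}

For every $b\in\G\setminus\{0\}$, proceed as follows.
\begin{enumerate}
\item Compute a screened set $\tilde S^{(b)}$ from $Y_{in}$ and the design.
\item Regress $Y_{out}$ on the columns of $X_{out}$ in $\tilde S^{(b)}$. Let $\hat\beta$ be the least squares estimate and $e$ the residual vector.
\item For $j\in\tilde S^{(b)}$, form the \emph{score} and the \emph{mirror score}
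\[ T_j^{(b)}=\phi_j(\hat\beta_j),\qquad T_j^{*(b)}=\phi_j(-\hat\beta_j). \]
Both are $-\infty$ for $j\notin\tilde S^{(b)}$. They are $-\infty$ for all $j$ if the regression does not have full column rank.
\item The split \emph{votes} for variable $j$ if $T_j^{(b)}>\max_{1\le l\le p}T_l^{*(b)}$.
\end{enumerate}
The real functions $\phi_j$ may depend in any measurable way on $b$, $X$, $Y_{in}$ and $ee^\top$. The split family, the screening and the scores may also use auxiliary randomness that is independent of $\eps$.

Let $D_j$ be the number of splits that do not vote for $j$. The adjusted p-values and the selected model are
\begin{equation}\label{eq:pval}
P_j=\frac{1+2D_j}{B+1},\qquad \hat S_{vote}=\{j:P_j\le\alpha\}.
\end{equation}
Values above one can be reported as one. With $B=63$ and $\alpha=0.05$, for example, a variable is selected if it receives at least 62 votes.

We use two kinds of scores. Let $w_j^2$ be the diagonal entry for variable $j$ of the inverse Gram matrix in Step~2. The \emph{signed scores} take a guess $s_j\in\{-1,1\}$ of the sign of $\beta_j$ from the first part:
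\begin{equation}\label{eq:signed}
\phi_j(x)=s_jx/w_j.
\end{equation}
The \emph{pooled scores} take from the first part a pilot estimate $\tilde\beta_j$ and a number $v_j>0$, its nominal standard error at unit noise level:
\begin{equation}\label{eq:pooled}
\phi_j(x)=|\tilde\beta_j+x|/\tau_j,\qquad \tau_j^2=v_j^2+w_j^2 .
\end{equation}
Neither requires an estimate of the noise level. A poor sign guess or a biased pilot affects only the power.

A special case shows what the pooled scores do. Suppose that no variable is screened out, that the pilot is least squares, and that both parts have the same invertible Gram matrix. Then $X^\top g_bX=0$, and
\[ \tfrac12(\tilde\beta+\hat\beta)=(X^\top X)^{-1}X^\top Y,\qquad
\tfrac12(\tilde\beta-\hat\beta)=(X^\top X)^{-1}X^\top g_b\eps . \]
The score is the full-sample statistic, and the mirror score is its resampled version computed from the \emph{true} errors. The maximum in Step~4 thus accounts for multiplicity and for correlation in the manner of \citet{wy}.

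\subsection{Bounds on False Discoveries with the Voting Method}

The maximum can be replaced by any measurable function $\Psi$ on $[-\infty,\infty)^p$ that is nondecreasing in each coordinate. For studentized scores, a natural choice is $\max_u u/\{1-\Phi(x_{[u]})\}$, where $x_{[u]}$ is the $u$th largest finite entry and $\Phi$ is the normal distribution function. Templates of this kind are used by \citet{m06}.

For a set $A$ of variables, let $T_A^{(b)}$ be the score vector with its entries outside $A$ set to $-\infty$. For any $R\subseteq\{1,\ldots,p\}$, define
\[ V^{(b)}(R)=\max\big\{|A|:A\subseteq R,\ \Psi(T_A^{(b)})\le\Psi(T^{*(b)})\big\}. \]
For symmetric $\Psi$ this is found by sorting the scores in $R$. Suppose that $\alpha(B+1)\ge1$, and let $r$ be the largest integer with $1+2r\le\alpha(B+1)$. Our bound $\bar V(R)$ on the number of noise variables in $R$ is the $(r+1)$th largest of the $B$ values $V^{(b)}(R)$.

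\section{Error Bounds and Consistency}\label{sec:error}

\subsection{Assumptions}

The finite-sample results use one assumption.
\begin{enumerate}
\item[(I)] \emph{Invariance property}: for each realization of the split family and each $b\in\G$, the vectors $g_b\eps$ and $\eps$ have the same distribution.
\end{enumerate}
Centered i.i.d.\ Gaussian errors satisfy (I) for every split family. The quality of screening enters through
\[ \eta=\frac1B\sum_{b\ne0}\Prob\big[S\not\subseteq\tilde S^{(b)}\big], \]
the probability of failure on \emph{one} split chosen at random. For asymptotic statements we add the following.
\begin{enumerate}
\item[(A1)] \emph{Screening property}: $\eta\to0$ as $n\to\infty$.
\end{enumerate}
For families (a) and (c), with screening on a random half-sample, this is assumption (A1) of \citet{mmb}. For family (b) it is the same requirement for the sample of sums. A bound on $|\tilde S|$ is not needed for validity, since a split without full rank casts no votes.

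\subsection{FWER control}

\begin{theo}\label{theo:fwer}
Assume (I). For every $n$, $p$, $X$ and $\beta$, every screening method, all score functions and every $\alpha\in(0,1)$, the p-values (\ref{eq:pval}) satisfy
\begin{equation}\label{eq:fwer}
\Prob\Big[\min_{j\in N}P_j\le\alpha\Big]\;\le\;\alpha+\min\Big\{\sqrt\eta,\;\frac\eta\alpha\Big\}.
\end{equation}
Under (A1), the FWER is therefore asymptotically at most $\alpha$, whether or not $B$ grows with $n$.

The bound also holds for the arithmetic means of the p-values (\ref{eq:pval}) from finitely many runs on the same data. The runs may use different split families satisfying (I), different screening methods and different scores. In this case $\eta$ is the mean of their failure probabilities.
\end{theo}

The second statement serves reproducibility. Averaging over many random labelings makes the dependence on the labels as small as desired, with no further correction.

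The only constant in (\ref{eq:pval}) is the factor two. It is needed even for Gaussian errors and perfect screening.

\begin{prop}\label{prop:sharp}
Let $d\ge1$ be an integer, $2^{-d}<\alpha<1$ and $\delta>0$. There are a design with $p=1$, a split family of type (a) and signed scores such that, for $\beta=0$ and i.i.d.\ standard Gaussian errors,
\[ \Prob[P_1\le\alpha]\ge2^{-d}-\delta . \]
Hence Theorem~\ref{theo:fwer} fails if $P_j$ is multiplied by any constant smaller than one.
\end{prop}

\subsection{Control of False Discovery Proportions}

\begin{theo}\label{theo:fdp}
Assume (I), and let $1/(B+1)\le\alpha<1$. Then
\[ \Prob\big[\,|R\cap N|\le\bar V(R)\text{ for all }R\subseteq\{1,\ldots,p\}\big]
\;\ge\;1-\alpha-\min\{\sqrt\eta,\eta/\alpha\}. \]
\end{theo}

The set $R$ may thus be chosen after seeing the data. Under (A1), any selection with $\bar V(R)\le q|R|$ has FDR at most $q+\alpha+o(1)$. The harmonic factor $\sum_{i\le p}1/i$ in Theorem~3.3 of \citet{mmb} does not appear, and no weak dependence is assumed.

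\subsection{Consistent Model Selection}

Say that a split \emph{separates} if $S\subseteq\tilde S$, the regression has full rank, and
\[ \min_{j\in S}\frac{s_j\hat\beta_j}{w_j}>\max\Big\{0,\max_{l\in\tilde S\cap N}\frac{|\hat\beta_l|}{w_l}\Big\}. \]
This happens whenever the single-split method selects exactly $S$ at some level and both parts estimate the signs on $S$ correctly.

\begin{coro}\label{coro:cons}
Assume (I) and $1/(B+1)\le\alpha<1$, and use signed scores. Let $\pi$ be the probability that a split chosen at random does not separate. Then
\[ \Prob[\hat S_{vote}\ne S]\le\alpha+4\pi/\alpha. \]
In particular, the voting method is consistent if $\alpha\to0$ and $\pi/\alpha\to0$.
\end{coro}

\section{Power}\label{sec:power}

We now show that dropping normality costs nothing to first order, and that the data used for screening can be recovered. Throughout this section, $\alpha$ is fixed, $\alpha(B+1)\ge1$ and $n\to\infty$.

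\subsection{Arbitrary designs}

\begin{theo}\label{theo:power}
Use splits of type (a). Let the errors be independent with $\E\exp(t\eps_i)\le\exp(t^2\sigma^2/2)$ for all real $t$. Assume (A1), and that the regression in a split chosen at random has full rank with probability tending to one. Let $j\in S$ and fix $\delta>0$. Then $\Prob[P_j\le\alpha]\to1$ in each of the following cases, where all conditions refer to a split chosen at random.
\begin{enumerate}[(i)]
\item The scores are signed, and $|\tilde S|\le k$ for a deterministic $k\to\infty$. With probability tending to one, $s_l\beta_l>0$ for all $l\in S$ and
\[ |\beta_j|\ge(1+\delta)\,\sigma w_j\sqrt{2\log k}. \]
\item The scores are pooled and $p\to\infty$. The pilot has the form $\tilde\beta_l=\beta_l+a_l^\top\eps_{in}+\Delta_l$, where $a_l$ depends only on the design and the split, $v_l=\|a_l\|$, and $\max_{l\in\tilde S}|\Delta_l|/\tau_l=o_P(\sigma\sqrt{\log p})$. With probability tending to one,
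\[ |\beta_j|\ge(1+\delta)\,\frac{\sigma\tau_j}{2}\sqrt{2\log p}. \]
\end{enumerate}
\end{theo}

Case (i) gives the first-order threshold of the Bonferroni-adjusted $t$-tests (\ref{eq:adj}) under Gaussian errors. In case (ii), $v_j\approx w_j$ gives $\tau_j/2\approx w_j/\sqrt2$, the standard error for twice as many observations. Expansions of the required form are available for the debiased Lasso \citep{zz,vdg}. In contrast to tests based on that estimator, error control here does not depend on the size of the remainders $\Delta_l$.

\subsection{Comparison with quantile aggregation}

Let $X$ have i.i.d.\ standard Gaussian entries, independent of $\eps$. Theorem~\ref{theo:fwer} applies conditionally on $X$. Let the errors be i.i.d.\ from a fixed distribution with mean zero and variance $\sigma^2\in(0,\infty)$. Suppose that $|S|\ge1$ is fixed, and that
\[ p=\lfloor n^a\rfloor\ \text{ with }1\le a<2,\qquad |\beta_j|=\sigma\sqrt{c\log n/n}\ \text{ for }j\in S. \]
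Use the marginal pilot $\tilde\beta_l=X_{in,l}^\top Y_{in}/\|X_{in,l}\|^2$ with $v_l=1/\|X_{in,l}\|$, where $X_{in,l}$ is the $l$th column of $X_{in}$. Screening keeps the $k$ variables with the largest $|\tilde\beta_l|/v_l$, where
\[ k/n\to\kappa\in[0,1/2),\qquad \log k/\log n\to1. \]
The number $B$ is fixed, and $n$ runs through the multiples of $B+1$.

\begin{theo}\label{theo:threshold}
In this setting, (A1) holds for splits of type (a) or (b) if $c>4(a-1)$. Moreover:
\begin{enumerate}[(i)]
\item If $c>2a(1-\kappa)/(1-2\kappa)$, the voting method with pooled scores and splits of type (b) controls the FWER asymptotically, and $\Prob[S\subseteq\hat S_{vote}]\to1$.
\item If $4(a-1)<c<4/(1-2\kappa)$, then for any fixed number of half-sample splits, all adjusted p-values (\ref{eq:adj}) of all active variables equal one with probability tending to one.
\item Let $c<2a$ and $|S|=1$, and let the errors be Gaussian. Any procedure with asymptotic FWER at most $\alpha$ at $\beta=0$ selects the active variable with probability at most $\alpha+o(1)$, on average over its position.
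\end{enumerate}
\end{theo}

The ranges in (i) and (ii) overlap for all $a$ and $\kappa$ considered. In the overlap, the voting method finds every active variable. Rule (\ref{eq:mmb}) finds none, and any refinement that merges the values (\ref{eq:adj}) receives only ones as input for these variables. For the choice $k=\lfloor n/6\rfloor$ of \citet{mmb}, the two thresholds for $c$ are $2.5a$ and $6$.

Part (iii) is a case of the known detection boundary \citep{itv}; a short proof is included for completeness. It shows that the threshold in (i) is optimal for $\kappa=0$, even among procedures that assume normality and know $\sigma$. With Gaussian errors there are other ways of reusing the first part, such as carving or weighted Bonferroni tests \citep{rw09}. The point of (i) is that the optimal threshold is compatible with the distribution-free bound (\ref{eq:fwer}).

\section{Extensions}\label{sec:ext}

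Least squares can be replaced by any regression equivariant estimator that is odd in the response. Huber's estimator and least absolute deviations qualify whenever they are unique. The proofs in Section~\ref{sec:proofs} use only these two properties for error control. Such estimators are the natural choice for heavy-tailed errors.

The method has a step-down version in the sense of \citet{romano}. Remove the selected variables from the maximum in Step~4, recompute (\ref{eq:pval}), and repeat until nothing more is selected.

The splits may also be drawn independently, by tossing a fair coin for each observation in each split. More generally, let $g_1,\ldots,g_B$ be independent and uniform on a finite group of orthogonal involutions that preserve the distribution of $\eps$. Here $B$ is arbitrary, and one deterministic rule for screening and scoring is applied to every split.

\begin{prop}\label{prop:ext}
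The bound (\ref{eq:fwer}) holds for the FWER of the step-down version under (I). It also holds for the p-values (\ref{eq:pval}) computed from independent splits.
\end{prop}

\section{Discussion}

The screening property suffices for FWER control in high-dimensional regression as soon as the errors are exchangeable, or independent and symmetric. Counting votes gives this control with an explicit finite-sample bound and one unimprovable constant. As in \citet{mmb}, each split needs one screening run and one least squares fit, together with the signs or the pilot.

Some limitations should be stated. The screening property is still needed. Independent errors that are both asymmetric and differently distributed are not covered. The new p-values are at least $1/(B+1)$, and they are not always smaller than (\ref{eq:mmb}): quantile aggregation can select a variable that stands out in only a minority of splits, and voting cannot. Finally, our power comparisons are first-order asymptotic statements, and we have not carried out a numerical study.

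\appendix
\section{Proofs}\label{sec:proofs}

In the first lemma, all auxiliary randomness is held fixed, and so are $X$ and $\beta$. Every quantity is then a function of $\eps$. Define $T_N^{*(b)}$ in the same way as $T_N^{(b)}$, and put
\[ L_b(\eps)=1\big\{\Psi(T_N^{(b)})\le\Psi(T_N^{*(b)})\big\},\qquad
\Pi(\eps)=\frac{1+2\sum_{b\ne0}L_b(\eps)}{B+1}. \]

\begin{lemm}\label{lemm:key}
Under (I), every measurable set $\calE\subseteq\R^n$ satisfies
\[ \E\big[\Pi(\eps)1_\calE(\eps)\big]\ge\Prob[\eps\in\calE]^2-\eta . \]
\end{lemm}

\begin{proof}
Fix $b\ne0$, and compare split $b$ under the error vectors $\eps$ and $g_b\eps$. The vector $Y_{in}$ is the same in both cases. Hence so are $\tilde S=\tilde S^{(b)}$ and the matrix $W$ of the columns of $X_{out}$ in $\tilde S$.

Suppose that $S\subseteq\tilde S$ and that $W$ has full column rank. Then $Y_{out}=W\beta_{\tilde S}+\eps_{out}$, and
\[ \hat\beta-\beta_{\tilde S}=(W^\top W)^{-1}W^\top\eps_{out},\qquad
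e=\{I-W(W^\top W)^{-1}W^\top\}\eps_{out}. \]
Both vectors change sign when $\eps$ is replaced by $g_b\eps$. Thus $ee^\top$ and the functions $\phi_j$ are unchanged, while $\hat\beta_j$ changes sign for every $j\in N\cap\tilde S$. It follows that
\[ T_N^{(b)}(g_b\eps)=T_N^{*(b)}(\eps),\qquad T_N^{*(b)}(g_b\eps)=T_N^{(b)}(\eps). \]
These identities hold trivially if $W$ does not have full column rank. Of the two values $\Psi(T_N^{(b)})$ and $\Psi(T_N^{*(b)})$, one is at most the other. Therefore
\begin{equation}\label{eq:pair}
L_b(\eps)+L_b(g_b\eps)\ge1\{S\subseteq\tilde S^{(b)}(\eps)\}.
\end{equation}

Let $J_b=1_\calE(\eps)1_\calE(g_b\eps)$. Since $g_b^2=I$, this product is unchanged when $\eps$ is replaced by $g_b\eps$. By (I) and (\ref{eq:pair}),
\[ 2\,\E[L_b(\eps)1_\calE(\eps)]\ge2\,\E[L_b(\eps)J_b]
=\E[\{L_b(\eps)+L_b(g_b\eps)\}J_b]\ge\E[J_b]-\Prob[S\not\subseteq\tilde S^{(b)}]. \]
Sum over $b\ne0$, add $\E[1_\calE(\eps)]=\E[J_0]$, and divide by $B+1$. This gives
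\[ \E[\Pi(\eps)1_\calE(\eps)]\ge\frac1{B+1}\sum_{b\in\G}\E[J_b]-\eta . \]
By (I) and the group property, $\E[1_\calE(g_a\eps)1_\calE(g_{a'}\eps)]=\E[J_{a+a'}]$. Hence
\[ \frac1{B+1}\sum_{b\in\G}\E[J_b]
=\E\Big[\Big(\frac1{B+1}\sum_{a\in\G}1_\calE(g_a\eps)\Big)^2\Big]\ge\Prob[\eps\in\calE]^2, \]
where the last step uses Jensen's inequality and (I).
\end{proof}

\begin{lemm}\label{lemm:level}
Let $\bar\Pi$ be the mean of the variables $\Pi$ from one or more runs satisfying (I), and let $\eta$ be the mean failure probability. Then $\Prob[\bar\Pi\le\alpha]\le\alpha+\min\{\sqrt\eta,\eta/\alpha\}$.
\end{lemm}

\begin{proof}
First fix the auxiliary randomness. Let $\calE=\{\bar\Pi\le\alpha\}$ and $x=\Prob[\eps\in\calE]$. Apply Lemma~\ref{lemm:key} to each run with this same set, and average. Since $\E[\bar\Pi1_\calE]\le\alpha x$, we obtain
\begin{equation}\label{eq:quad}
x^2\le\alpha x+\eta .
\end{equation}
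By Jensen's inequality, (\ref{eq:quad}) remains true when $x$ and $\eta$ are averaged over the auxiliary randomness. If $x>\alpha$, it implies both $(x-\alpha)^2\le\eta$ and $\alpha(x-\alpha)\le\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:fwer}]
Take $\Psi$ to be the maximum. If $L_b=1$ and $j\in N$, then
\begin{equation}\label{eq:chain}
T_j^{(b)}\le\max_{l\in N}T_l^{(b)}\le\max_{l\in N}T_l^{*(b)}\le\max_{1\le l\le p}T_l^{*(b)},
\end{equation}
so that split $b$ does not vote for $j$. Thus $P_j\ge\Pi$ for all $j\in N$. With several runs, the mean p-value of every $j\in N$ is at least $\bar\Pi$. Both statements now follow from Lemma~\ref{lemm:level}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $n=2^m$ with $m>d$, and index the observations by their labels $c\in\G$. Let $C$ be the set of labels whose last $m-d$ coordinates vanish. Let $H$ be the set of $b$ whose first $d$ coordinates vanish. Take $X_c=1\{c\in C\}+\zeta$ with $\zeta>0$, and always retain the single variable. The sign guess is $+1$ for $b\notin H$, and an independent fair sign for each $b\in H\setminus\{0\}$.

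Put $\Lambda(\eps)=\sum_{c\in C}\eps_c$. The value $\Lambda(g_b\eps)$ depends on $b$ only through its first $d$ coordinates. By orthogonality of characters, the resulting $2^d$ variables are i.i.d.\ Gaussian. The event $\mathcal F$ that $\Lambda(\eps)$ is strictly the largest has probability $2^{-d}$.

A split $b\notin H$ votes if $X_{out}^\top\eps_{out}>0$. As $\zeta\to0$, this quantity tends to $\{\Lambda(\eps)-\Lambda(g_b\eps)\}/2$, which is positive on $\mathcal F$. For $b\in H\setminus\{0\}$, we have $\hat\beta_1\ne0$ almost surely. The number $D$ of these splits that do not vote is thus binomial with parameters $2^{m-d}-1$ and $1/2$, independently of $\eps$. Consequently
\[ \liminf_{\zeta\to0}\Prob[P_1\le\alpha]\ge2^{-d}\,\Prob\big[2^{-m}(1+2D)\le\alpha\big]. \]
The last probability tends to one as $m\to\infty$, because $\alpha>2^{-d}$.

For the final claim, let $0<\theta<1$ and choose $\alpha$ and $\delta$ with $\theta\alpha<2^{-d}-\delta$. Then $\Prob[\theta P_1\le\theta\alpha]>\theta\alpha$, although $\eta=0$.
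\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:fdp}]
If $\Pi>\alpha$, at least $r+1$ splits have $L_b=1$. For each of them and every $R$, monotonicity gives
\[ \Psi(T^{(b)}_{R\cap N})\le\Psi(T_N^{(b)})\le\Psi(T_N^{*(b)})\le\Psi(T^{*(b)}). \]
Thus $V^{(b)}(R)\ge|R\cap N|$ for at least $r+1$ splits, and $\bar V(R)\ge|R\cap N|$. Apply Lemma~\ref{lemm:level}.
\end{proof}

The remaining results use a simple bound. Let $A$ be a fixed set of variables, and let $\pi_A$ be the probability that a split chosen at random fails to vote for some member of $A$. If $A\not\subseteq\hat S_{vote}$, at least $r+1$ splits fail in this way. The definition of $r$ gives $\alpha(B+1)<2r+3\le3(r+1)$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\Prob[A\not\subseteq\hat S_{vote}]\le\frac{B\pi_A}{r+1}\le\frac{3\pi_A}{\alpha}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{coro:cons}]
In a separating split, the mirror scores of active variables are negative. Those of screened noise variables are at most $|\hat\beta_l|/w_l$. The split therefore votes for all of $S$, so that $\pi_S\le\pi$. Also $\eta\le\pi$. Add (\ref{eq:fwer}) and (\ref{eq:markov}).
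\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:power}]
By (\ref{eq:markov}), it suffices to show that a split chosen at random votes for $j$ with probability tending to one. Condition on the split and the auxiliary randomness; the tail bounds below are uniform in both.

If $S\subseteq\tilde S$, the regression has full rank and $l\in\tilde S$, put $Z_l'=(\hat\beta_l-\beta_l)/(\sigma w_l)$. Otherwise put $Z_l'=0$. Given $\eps_{in}$, each $Z_l'$ is a linear form in $\eps_{out}/\sigma$ of norm at most one. It is therefore conditionally sub-Gaussian with parameter one. We work on the event that $S\subseteq\tilde S$ and the rank is full.

(i) A conditional union bound over $\tilde S$ shows that $\max_l|Z_l'|\le(1+\delta/2)\sqrt{2\log k}$ with probability tending to one. Moreover, $Z_j'=O_P(1)$. When the sign guesses on $S$ are correct,
\[ T_l^*\le\sigma|Z_l'|\quad\text{for all }l\in\tilde S,\qquad
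T_j\ge|\beta_j|/w_j-\sigma|Z_j'|. \]
The condition on $\beta_j$ gives the claim.

(ii) Let $Z_l=a_l^\top\eps_{in}/(\sigma v_l)$ and $U_l^2=Z_l^2+Z_l'^2$. A sub-Gaussian variable $Z$ with parameter one satisfies $\E e^{\lambda Z^2/2}\le(1-\lambda)^{-1/2}$ for $0<\lambda<1$. This follows from $e^{\lambda z^2/2}=\E e^{\sqrt\lambda z\xi}$ for standard Gaussian $\xi$. Apply the bound first to $Z_l'$ given $\eps_{in}$ and then to $Z_l$. We get
\begin{equation}\label{eq:tail}
\Prob[U_l>x]\le(1-\lambda)^{-1}e^{-\lambda x^2/2}.
\end{equation}
Since $\lambda$ can be taken arbitrarily close to one, $\max_lU_l\le\{1+o_P(1)\}\sqrt{2\log p}$. Also $U_j=O_P(1)$. The Cauchy--Schwarz inequality gives $|v_lZ_l\pm w_lZ_l'|\le\tau_lU_l$, and hence
\begin{equation}\label{eq:scores}
T_l^*\le\sigma U_l+\frac{|\Delta_l|}{\tau_l}\quad(l\in\tilde S),\qquad
T_j\ge\frac{2|\beta_j|}{\tau_j}-\sigma U_j-\frac{|\Delta_j|}{\tau_j}.
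\end{equation}
By the conditions on $\Delta_l$ and $\beta_j$, we have $T_j>\max_lT_l^*$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:threshold}]
Fix a split of type (a) or (b), and write $h=n/2$. The matrices $X_{in}$ and $X_{out}$ are independent standard Gaussian matrices with $h$ rows, independent of $\eps$. Both $\|\eps_{in}\|^2/h$ and $\|\eps_{out}\|^2/h$ tend to $\sigma^2$ in probability. For type (a), this is the law of large numbers. For type (b), the squared norms are $(\|\eps\|^2\pm\eps^\top g_b\eps)/2$, and $\eps^\top g_b\eps$ is twice a sum of $h$ i.i.d.\ centered products.

All statistics in question are unchanged by an orthogonal transformation of the rows of either part. By rotational invariance of the design, their joint distribution is unchanged if the two error vectors are replaced by $\sigma_1\xi_1$ and $\sigma_2\xi_2$. Here $\xi_1,\xi_2$ are independent standard Gaussian vectors, independent of $(X,\eps)$, and
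\[ \sigma_1=\|\eps_{in}\|/\|\xi_1\|,\qquad \sigma_2=\|\eps_{out}\|/\|\xi_2\|. \]
Both factors tend to $\sigma$ in probability. We use this representation from now on.

\emph{Screening.} Gaussian and chi-square tail bounds give, uniformly in $l$,
\[ v_l^2=\frac{2+o_P(1)}n,\qquad
\Delta_l:=\sum_{j\in S\setminus\{l\}}\beta_j\frac{X_{in,l}^\top X_{in,j}}{\|X_{in,l}\|^2}=O_P\Big(\frac{\log n}n\Big). \]
We have $\tilde\beta_l=\beta_l+\sigma_1v_lZ_l+\Delta_l$, where $Z_l=v_lX_{in,l}^\top\xi_1$ is standard Gaussian. For $j\in S$, it follows that $|\tilde\beta_j|/v_j=\{1+o_P(1)\}\sigma\sqrt{(c/2)\log n}$.

Choose $c'$ with $4(a-1)<c'<c$. With probability tending to one, every noise variable that ranks above an active one has $|Z_l|>\sqrt{(c'/2)\log n}$. The expected number of such $l$ is at most $2n^{a-c'/4}=o(k)$. This proves (A1).

\emph{Part (i).} The assumption implies $c>2a>4(a-1)$. Thus (A1) holds, and FWER control follows from Theorem~\ref{theo:fwer} after averaging over $X$.

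Given the first part, each $w_l^{-2}$ with $l\in\tilde S$ is chi-square with $h-k+1$ degrees of freedom. Uniformly over $\tilde S$, therefore,
\[ w_l^2=\frac{2+o_P(1)}{(1-2\kappa)n},\qquad
\tau_l^2=\frac{4(1-\kappa)+o_P(1)}{(1-2\kappa)n}. \]
When $S\subseteq\tilde S$, we have $\hat\beta_l=\beta_l+\sigma_2w_lZ_l'$. Here $Z_l'$ is a linear form of norm one in $\xi_2$, whose coefficients depend only on $X$, $\xi_1$ and $\sigma_1$. Hence (\ref{eq:tail}) holds, and (\ref{eq:scores}) holds with $\sigma$ replaced by $\max\{\sigma_1,\sigma_2\}$. This yields
\[ \max_lT_l^*\le\{1+o_P(1)\}\sigma\sqrt{2a\log n},\qquad
\min_{j\in S}T_j\ge\{1+o_P(1)\}\sigma\sqrt{\frac{c(1-2\kappa)}{1-\kappa}\log n}. \]
The split votes for all of $S$ with probability tending to one, and (\ref{eq:markov}) applies.

\emph{Part (ii).} When $S\subseteq\tilde S$, the residual variance estimate is $\sigma_2^2\chi^2_{h-k}/(h-k)$, which tends to $\sigma^2$. The $t$-statistic of $j\in S$ thus satisfies
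\[ t_j^2=\{c(1-2\kappa)/2+o_P(1)\}\log n. \]
Student tails are at least as large as normal tails, so that
\[ k\tilde P_j\ge2k\{1-\Phi(|t_j|)\}=n^{1-c(1-2\kappa)/4+o_P(1)}. \]
This tends to infinity in probability. A union bound over the fixed numbers of splits and active variables gives the claim.

\emph{Part (iii).} Let $\sigma=1$ and $\theta^2=c\log n/n$. Write $Q_0$ for the law of $(X,Y)$ under $\beta=0$, and $Q_j$ for its law when $\beta_j=\theta$ is the only nonzero coefficient. The likelihood ratio is
\[ \ell_j=\exp(\theta X_j^\top Y-\theta^2\|X_j\|^2/2). \]
Under $Q_0$ and given $Y$, the $\ell_j$ are i.i.d.\ with mean
\[ (1+\theta^2)^{-n/2}\exp\Big\{\frac{\theta^2\|Y\|^2}{2(1+\theta^2)}\Big\}. \]
This mean tends to one in probability, because $n\theta^4\to0$.

Under $Q_j$, we have $\log\ell_j=\{c/2+o_P(1)\}\log n$. Fix $u\in(c/2,a)$, and set $\ell_j'=\ell_j1\{\ell_j\le n^u\}$. Then $\E_{Q_0}[\ell_j-\ell_j']=Q_j[\ell_j>n^u]\to0$. The conditional variance of $p^{-1}\sum_j\ell_j'$ given $Y$ has expectation at most $n^u/p\to0$. Hence $p^{-1}\sum_j\ell_j\to1$ in $Q_0$-probability. As this average is nonnegative with mean one, it also converges in $L_1(Q_0)$.

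The total variation distance between $p^{-1}\sum_jQ_j$ and $Q_0$ therefore tends to zero. Under this mixture, the probability of selecting any variable is at most $\alpha+o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ext}]
Take $\Psi$ to be the maximum. The chain (\ref{eq:chain}) remains true if its last maximum runs over any set containing $N$. On the event $\Pi>\alpha$, induction over the steps shows that the step-down version never removes a noise variable. Lemma~\ref{lemm:level} gives the first claim.

For independent splits, set $g_0=I$. A group of involutions is commutative. For $a=0,\ldots,B$, consider the experiment with error vector $g_a\eps$ and splits $g_ag_b$, $b\ne a$. These splits are independent and uniform. Given them, $g_a\eps$ has the distribution of $\eps$. All $B+1$ experiments thus have the same law.

Let $A$ be the set of experiments with $\Pi\le\alpha$. Experiments $a$ and $b$ share the split $g_ag_b$, which maps the error vector of one to that of the other. By (\ref{eq:pair}), at least one of the two has $L=1$ on this split, unless screening fails there. Let $F$ be the number of unordered pairs with such a failure, so that $\E F=\eta B(B+1)/2$. Summing $(B+1)\Pi$ over $A$ gives
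\[ \alpha(B+1)|A|\ge|A|+2\Big\{\binom{|A|}2-F\Big\}=|A|^2-2F. \]
Take expectations and divide by $(B+1)^2$. By Jensen's inequality, $x=\E|A|/(B+1)=\Prob[\Pi\le\alpha]$ satisfies (\ref{eq:quad}). Together with (\ref{eq:chain}), this proves (\ref{eq:fwer}).
\end{proof}

\begin{thebibliography}{}

\bibitem[Barber and Cand\`es(2019)]{bc}
Barber, R.~F. and E.~J. Cand\`es (2019). A knockoff filter for high-dimensional selective inference. {\em Annals of Statistics} 47, 2504--2537.

\bibitem[Barber et~al.(2021)]{bcrt}
Barber, R.~F., E.~J. Cand\`es, A.~Ramdas, and R.~J. Tibshirani (2021). Predictive inference with the jackknife+. {\em Annals of Statistics} 49, 486--507.

\bibitem[Dai et~al.(2023)]{dai}
Dai, C., B.~Lin, X.~Xing, and J.~S. Liu (2023). False discovery rate control via data splitting. {\em Journal of the American Statistical Association} 118, 2503--2520.

\bibitem[Dezeure et~al.(2017)]{dbz}
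Dezeure, R., P.~B\"uhlmann, and C.-H. Zhang (2017). High-dimensional simultaneous inference with the bootstrap. {\em TEST} 26, 685--719.

\bibitem[DiCiccio et~al.(2020)]{ddr}
DiCiccio, C.~J., T.~J. DiCiccio, and J.~P. Romano (2020). Exact tests via multiple data splitting. {\em Statistics and Probability Letters} 166, 108865.

\bibitem[Du et~al.(2023)]{du}
Du, L., X.~Guo, W.~Sun, and C.~Zou (2023). False discovery rate control under general dependence by symmetrized data aggregation. {\em Journal of the American Statistical Association} 118, 607--621.

\bibitem[Gasparin et~al.(2025)]{gwr}
Gasparin, M., R.~Wang, and A.~Ramdas (2025). Combining exchangeable p-values. {\em Proceedings of the National Academy of Sciences} 122.

\bibitem[Guan(2024)]{guan}
Guan, L. (2024). A conformal test of linear models via permutation-augmented regressions. {\em Annals of Statistics} 52.

\bibitem[Guo and Shah(2025)]{gs}
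Guo, F.~R. and R.~D. Shah (2025). Rank-transformed subsampling: Inference for multiple data splitting and exchangeable p-values. {\em Journal of the Royal Statistical Society Series B} 87. arXiv:2301.02739.

\bibitem[Hartigan(1969)]{hartigan}
Hartigan, J.~A. (1969). Using subsample values as typical values. {\em Journal of the American Statistical Association} 64, 1303--1317.

\bibitem[Ingster et~al.(2010)]{itv}
Ingster, Y.~I., A.~B. Tsybakov, and N.~Verzelen (2010). Detection boundary in sparse regression. {\em Electronic Journal of Statistics} 4, 1476--1526.

\bibitem[Koning and Hemerik(2024)]{kh}
Koning, N.~W. and J.~Hemerik (2024). More efficient exact group invariance testing: Using a representative subgroup. {\em Biometrika} 111, 441--458.

\bibitem[Landau(1953)]{landau}
Landau, H.~G. (1953). On dominance relations and the structure of animal societies: III. The condition for a score structure. {\em Bulletin of Mathematical Biophysics} 15, 143--148.

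\bibitem[Lei and Bickel(2021)]{lb}
Lei, L. and P.~J. Bickel (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. {\em Biometrika} 108, 397--412.

\bibitem[Meinshausen(2006)]{m06}
Meinshausen, N. (2006). False discovery control for multiple tests of association under general dependence. {\em Scandinavian Journal of Statistics} 33, 227--237.

\bibitem[Meinshausen et~al.(2009)]{mmb}
Meinshausen, N., L.~Meier, and P.~B\"uhlmann (2009). P-values for high-dimensional regression. {\em Journal of the American Statistical Association} 104, 1671--1681. arXiv:0811.2177.

\bibitem[Roeder and Wasserman(2009)]{rw09}
Roeder, K. and L.~Wasserman (2009). Genome-wide significance levels and weighted hypothesis testing. {\em Statistical Science} 24, 398--413.

\bibitem[Romano and Wolf(2005)]{romano}
Romano, J.~P. and M.~Wolf (2005). Exact and approximate stepdown methods for multiple hypothesis testing. {\em Journal of the American Statistical Association} 100, 94--108.

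\bibitem[Schultheiss et~al.(2021)]{srb}
Schultheiss, C., C.~Renaux, and P.~B\"uhlmann (2021). Multicarving for high-dimensional post-selection inference. {\em Electronic Journal of Statistics} 15, 1695--1742.

\bibitem[van~de Geer et~al.(2014)]{vdg}
van~de Geer, S., P.~B\"uhlmann, Y.~Ritov, and R.~Dezeure (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. {\em Annals of Statistics} 42, 1166--1202.

\bibitem[Vovk et~al.(2022)]{vww}
Vovk, V., B.~Wang, and R.~Wang (2022). Admissible ways of merging p-values under arbitrary dependence. {\em Annals of Statistics} 50, 351--375.

\bibitem[Wasserman and Roeder(2009)]{wr}
Wasserman, L. and K.~Roeder (2009). High-dimensional variable selection. {\em Annals of Statistics} 37, 2178--2201.

\bibitem[Wen et~al.(2025)]{www}
Wen, K., T.~Wang, and Y.~Wang (2025). Residual permutation test for regression coefficient testing. {\em Annals of Statistics} 53.

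\bibitem[Westfall and Young(1993)]{wy}
Westfall, P.~H. and S.~S. Young (1993). {\em Resampling-Based Multiple Testing}. New York: Wiley.

\bibitem[Zhang and Zhang(2014)]{zz}
Zhang, C.-H. and S.~S. Zhang (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. {\em Journal of the Royal Statistical Society Series B} 76, 217--242.

\end{thebibliography}
\end{document}
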